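# The Exact Worst-Case Risk of Linear Classifiers on Sub-Gaussian Data and Fast-Rate PAC-Bayes Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest expected risk of a linear classifier among all sub-Gaussian distributions with a given mean and covariance. The result covers every weight vector, dimension and sub-Gaussian constant. Whenever the worst-case risk is below one, the worst distribution of the classifier's score is unique. It has two atoms on an explicit interval of Fisher ratios, and three atoms elsewhere. Our bound is strictly smaller than the exponential bound of Honorio and Jaakkola, which corrects their claim that the latter is attained, and we find the exact asymptotics of the difference. We also prove a dimension-free PAC-Bayes guarantee for the plug-in estimate of the exact risk. For $m$ samples, its rate improves from $\mathcal O(\sqrt{1/m})$ to $\mathcal O(1/m)$ as the estimate becomes small.

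## 1 Introduction

The mean and covariance of the data already limit how often a linear classifier can err. If the score of the classifier has its mean $t>0$ standard deviations away from the decision boundary, then the worst possible risk is $1/(1+t^2)$ [12]. Minimax probability machines [9] are built on this fact.

Honorio and Jaakkola [6] asked what is gained when the data is also sub-Gaussian, with variance proxy equal to the variance. They bounded the risk by $e^{-t^2/2}$ (their Theorem 4) and stated that this bound is attained (their Theorem 5). They also gave a PAC-Bayes guarantee of order $\sqrt{1/m}$ (their Theorem 14). The upper bound is valid. We will see, however, that it is never attained.

Sharp results are available for neighboring problems. Zelen [15] found the best tail bounds given four moments, and Garnett [4] treated the threshold zero under skewness and kurtosis constraints. More recently, Li et al. [11] studied the exact worst-case tail under a kurtosis bound. They found an interval of thresholds on which the two-moment bound stays optimal. If the moment generating function is constrained but the variance is free, conditioning reduces the problem to two-point distributions, as in [16]. These are governed by the Kearns–Saul inequality [2, 8]. That reduction lowers the variance, so it does not solve our problem. Distributions whose variance proxy equals their variance are studied in [3], and optimal proxies for three equally spaced atoms are found in [1]. To our knowledge, the worst-case tail with both the variance and the proxy prescribed had not been determined.

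In this paper we determine it for every ratio $\kappa\ge1$ of proxy to variance. The setting of [6] is $\kappa=1$. Larger values are needed to cover all bounded variables, including unbalanced labels. Our main result, Theorem 7, gives the worst-case risk $T_\kappa(t)$ for all real $t$. It equals $1/(1+t^2)$ on an explicit interval $[1/\tau,\tau]$, and it equals one for $t\le-1/\tau$. At every other $t$ it is the tail of a three-point distribution, which is the unique solution of a system of at most four equations. In that range it is strictly smaller than the best bound that uses only one of the two constraints. We also show in what sense the bound of [6] is nearly tight:

$$T_1(t)=e^{-t^2/2}-\left(\tfrac12+o(1)\right)e^{-t^2+t}\qquad(t\to\infty).$$

We then estimate the exact risk from training data. Theorem 12 bounds the error by $2\sqrt{\widehat{\mathcal R}\eta}+\eta$, where $\widehat{\mathcal R}$ is the estimate and $\eta$ is of order $(\mathcal{KL}+\log(1/\delta))/m$.

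Several of our tools are known. Majorizing an indicator by interpolation is the Chebyshev–Markov method [7], and mixtures of exponentials appear as dual objects for sub-Gaussian classes in [10]. Zeros of derivatives are used to compute variance proxies in [1]. Our contribution is to identify a family of three-point distributions that can be matched with an interpolating majorant, and to prove that this family reaches every threshold not covered by two-point distributions. The same majorants give the regularity needed for the finite-sample result.

## 2 Preliminaries

We use the setting of [6]. A sample has features $\mathbf x\in\mathbb R^{n-1}$ and a label $y\in\{-1,+1\}$, and we put $\mathbf z=y\left[\begin{smallmatrix}\mathbf x\\1\end{smallmatrix}\right]$. The expected risk of a weight vector $\mathbf w\ne\mathbf 0$ is $\mathbb P[\mathbf w^{\mathrm T}\mathbf z\le0]$. Let $\mathbf z$ have mean $\boldsymbol\mu$ and positive definite covariance $\boldsymbol\Sigma$, and define

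$$t(\mathbf w)=\frac{\mathbf w^{\mathrm T}\boldsymbol\mu}{\sqrt{\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}}. \tag{1}$$

The Fisher function of [6] is $t(\mathbf w)^2$. A constant $\kappa\ge1$ is fixed throughout.

**Definition 1.** *The family $\Omega_\kappa(\boldsymbol\mu,\boldsymbol\Sigma)$ consists of the distributions on $\mathbb R^n$ with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$ such that*

$$(\forall\mathbf v\in\mathbb R^n)\quad\mathbb E[e^{\mathbf v^{\mathrm T}(\mathbf z-\boldsymbol\mu)}]\le e^{\frac\kappa2\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf v}.$$

*We write $\mathcal C_\kappa$ for the scalar family $\Omega_\kappa(0,1)$.*

For $\kappa=1$ this is Definition 3 of [6]. As there, the family does not restrict the last coordinate to $\pm1$. We return to this point after Theorem 7.

We identify scalar variables with their distributions, and call them *standardized* if they have mean zero and variance one. Let

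$$M_X(\lambda)=\mathbb E[e^{\lambda X}],\qquad g_X(\lambda)=\tfrac\kappa2\lambda^2-\log M_X(\lambda).$$

A standardized $X$ lies in $\mathcal C_\kappa$ if and only if $g_X\ge0$. Expanding at zero shows that every $X\in\mathcal C_1$ has $\mathbb E[X^3]=0$ and $\mathbb E[X^4]\le3$. The family $\mathcal C_\kappa$ is weakly compact: it is tight, its squares are uniformly integrable, and the bound on $M_X$ passes to limits by Fatou's lemma.

The standardized two-point variables are $B_s$ for $s>0$, where $B_s=s$ with probability $1/(1+s^2)$ and $B_s=-1/s$ otherwise. Cantelli's inequality states that $\mathbb P[X\ge t]\le1/(1+t^2)$ for standardized $X$ and $t>0$, with equality only for $B_t$.

Let $\tau=1$ if $\kappa=1$. Otherwise, let $\tau$ be the solution in $(1,\infty)$ of

$$\tau^2-\tau^{-2}=4\kappa\log\tau. \tag{2}$$

We use four facts. The first two are derived in Appendix A. The last two are in [14, Part V, Problems 75 and 77]. Zeros are always real and counted with multiplicity.

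* **(F1)** $B_s\in\mathcal C_\kappa$ if and only if $1/\tau\le s\le\tau$. If $\kappa>1$, then $g_{B_{1/\tau}}$ vanishes at some $\lambda^*<0$.
* **(F2)** The derivative $\partial_sM_{B_s}(\lambda)$ is positive for $\lambda>0$ and negative for $\lambda<0$.
* **(F3)** A nonzero solution of a homogeneous linear differential equation of order $k$, with constant coefficients and real characteristic roots, has at most $k-1$ zeros.
* **(F4)** A nonzero sum $\sum_ic_ie^{r_i\lambda}$ with $r_1<r_2<\cdots$ has at most as many zeros as the sequence $(c_i)$ has sign changes.

## 3 Exact Bounds for the Expected Risk

We begin by maximizing $\mathbb P[X\ge t]$ over $\mathcal C_\kappa$. We then pass to random vectors, and compare the answer with earlier bounds.

### 3.1 Sub-Gaussian Random Variables

A standardized variable with atoms $a<b<c$ has masses

$$p_a=\frac{1+bc}{(b-a)(c-a)},\qquad p_b=\frac{-(1+ac)}{(b-a)(c-b)},\qquad p_c=\frac{1+ab}{(c-a)(c-b)}, \tag{3}$$

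and third moment $a+b+c+abc$. The following variables will be the worst cases.

**Definition 2.** *A standardized variable $Y$ with exactly three atoms is* saturated *if there are $\lambda_-\le0\le\lambda_+$ such that*

$$\frac{g_Y(\lambda)}{\lambda^2(\lambda-\lambda_-)^2(\lambda-\lambda_+)^2}$$

*extends to an analytic function on $\mathbb R$.*

This definition prescribes finitely many zeros and does not assume that $g_Y\ge0$. Our first step shows that the inequality follows.

**Lemma 3.** *If $Y$ is standardized and has $k\in\{2,3\}$ atoms, then $g_Y$ has at most $2k$ zeros. If $Y$ is saturated with atoms $a<b<c$, then $Y\in\mathcal C_\kappa$ and*

$$\min(b-a,\,c-b)>\sqrt{2\kappa},\qquad a<\kappa\lambda_\pm<c. \tag{4}$$

*Moreover, $\lambda_-<0<\lambda_+$ if $\kappa>1$, and $\lambda_-\lambda_+=0$ if $\kappa=1$.*

*Proof.* For atoms $x_i$ with masses $p_i$, differentiation gives

$$M_Y^2\,g_Y''=\kappa\sum_ip_i^2e^{2\lambda x_i}+\sum_{i<j}p_ip_j\left(2\kappa-(x_i-x_j)^2\right)e^{\lambda(x_i+x_j)}. \tag{5}$$

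This sum has three terms if $k=2$, and at most six if $k=3$. Its first and last coefficients are positive, so it has at most $2k-2$ sign changes. By (F4) and Rolle's theorem, $g_Y$ has at most $2k$ zeros.

Let $Y$ be saturated. The six zeros in Definition 2 are then all the zeros of $g_Y$, so every zero has even order. Since $g_Y(\lambda)\to\infty$ as $|\lambda|\to\infty$, we get $g_Y\ge0$.

Six zeros require four sign changes in eq.(5). By reflection, assume $c-b\le b-a$. The exponents are then ordered as

$$2a<a+b<a+c\le2b<b+c<2c.$$

If $(c-b)^2\le2\kappa$, only the adjacent coefficients at $a+b$ and $a+c$ could be negative. This allows at most two sign changes, so $c-b>\sqrt{2\kappa}$.

Next, $g_Y'(\lambda_\pm)=0$ gives $\kappa\lambda_\pm=M_Y'(\lambda_\pm)/M_Y(\lambda_\pm)\in(a,c)$. Finally, $g_Y''(0)=\kappa-1$. The zero at the origin therefore has order two if $\kappa>1$, and order at least three if $\kappa=1$. This gives the last assertion. □

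For $\kappa>1$, saturation thus amounts to the four equations

$$M_Y(\lambda_\pm)=e^{\kappa\lambda_\pm^2/2},\qquad M_Y'(\lambda_\pm)=\kappa\lambda_\pm e^{\kappa\lambda_\pm^2/2},\qquad\text{with }\lambda_-<0<\lambda_+. \tag{6}$$

Once one atom is fixed, the unknowns are the other two atoms and $\lambda_\pm$. For $\kappa=1$, saturation means either that

$$a+b+c+abc=0,\qquad M_Y(\lambda)=e^{\lambda^2/2},\qquad M_Y'(\lambda)=\lambda e^{\lambda^2/2}\qquad\text{for some }\lambda\ne0, \tag{7}$$

or that the first five moments of $Y$ are Gaussian. The latter case is the Gauss–Hermite distribution, with atoms $-\sqrt3,0,\sqrt3$ and masses $\frac16,\frac23,\frac16$.

We now prove that a saturated variable bounds the tails of the whole family.

**Theorem 4.** *Let $Y$ be saturated with atoms $a<b<c$, and let $t\in\{b,c\}$. Every $X\in\mathcal C_\kappa$ satisfies*

$$\mathbb P[X\ge t]\le\mathbb P[Y\ge t],$$

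*with equality only if $X$ is distributed as $Y$.*

*Proof.* Let $D$ denote differentiation. In the five-dimensional kernel of $D^3(D-\lambda_-)(D-\lambda_+)$, choose $h$ such that

* $h=\mathbf 1_{[t,\infty)}$ at $a$, $b$ and $c$;
* $h'=0$ at the two atoms other than $t$.

By (F3), the homogeneous version of these five conditions has only the zero solution. Hence $h$ exists. It is not constant, so $h'$ has at most three zeros, again by (F3).

Rolle's theorem locates all of them. If $t=c$, they are $a,\xi,b$ with $\xi\in(a,b)$. If $t=b$, they are $a,\xi,c$ with $\xi\in(b,c)$. These zeros are simple, and $h$ rises from $0$ to $1$ between $t$ and the atom preceding it. The signs of $h'$ from left to right are therefore $-,+,-,+$. In both cases it follows that

$$h\ge\mathbf 1_{[t,\infty)},\quad\text{with equality exactly on }\{a,b,c\}. \tag{8}$$

We claim that $\mathbb E[h(X)]\le\mathbb E[h(Y)]$. There are three cases.

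* If $\kappa>1$, then $h$ is a polynomial of degree at most two plus $A_-e^{\lambda_-x}+A_+e^{\lambda_+x}$. Since $h\ge0$ as $x\to\pm\infty$, we have $A_\pm\ge0$. The polynomial has the same expectation under $X$ and $Y$, and $M_X(\lambda_\pm)\le e^{\kappa\lambda_\pm^2/2}=M_Y(\lambda_\pm)$.
* If $\kappa=1$ and exactly one of $\lambda_\pm$ is nonzero, call it $\lambda$. Then $h$ is a polynomial of degree at most three plus $Ae^{\lambda x}$, with $A\ge0$. The same argument applies because $\mathbb E[X^3]=\mathbb E[Y^3]=0$.
* If $\kappa=1$ and $\lambda_-=\lambda_+=0$, then $h$ is a polynomial of degree at most three plus $Ax^4$, with $A\ge0$. Here we also use $\mathbb E[X^4]\le3=\mathbb E[Y^4]$.

Thus $\mathbb P[X\ge t]\le\mathbb E[h(X)]\le\mathbb E[h(Y)]=\mathbb P[Y\ge t]$. If equality holds, then $X$ is supported on $\{a,b,c\}$ by eq.(8), and eq.(3) determines its distribution. □

For later use, note that in all three cases

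$$h''''\text{ is a nonnegative combination of }e^{\lambda_-x}\text{ and }e^{\lambda_+x}. \tag{9}$$

The next lemma locates the thresholds to which Theorem 4 can apply.

**Lemma 5.** *The atoms of a saturated variable satisfy $a<-\tau$, $|b|<1/\tau$ and $c>\tau$.*

*Proof.* We have $c>0$, and Cantelli's inequality gives $p_c<1/(1+c^2)=\mathbb P[B_c\ge c]$. By Theorem 4, $B_c\notin\mathcal C_\kappa$. Hence $c\notin[1/\tau,\tau]$.

Suppose that $c<1/\tau$. The exponential sum $M_Y-M_{B_c}$ has at most four terms, and it vanishes to order at least three at the origin. By (F4), the order is exactly three and there is no other zero. The coefficient of $e^{\lambda c}$ is negative, so the sum is negative for $\lambda>0$ and positive for $\lambda<0$. Therefore $M_{B_c}(\lambda)\le M_Y(\lambda)\le e^{\kappa\lambda^2/2}$ for $\lambda<0$. For $\lambda>0$, (F2) and $c<1$ give $M_{B_c}(\lambda)\le\cosh\lambda\le e^{\kappa\lambda^2/2}$. So $B_c\in\mathcal C_\kappa$, a contradiction.

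Thus $c>\tau$. Applying this to $-Y$ gives $a<-\tau$. Positivity of $p_a$ and $p_c$ in eq.(3) gives $-1/c<b<1/|a|$. □

We next show that every one of these thresholds occurs.

**Theorem 6.** *If $|t|<1/\tau$ or $t>\tau$, there is exactly one saturated distribution $Y_t$ with an atom at $t$. This atom is the middle one if $|t|<1/\tau$, and the largest one if $t>\tau$.*

*Proof.* The position of the atom follows from Lemma 5, and uniqueness then follows from Theorem 4. It remains to prove existence.

Let $\bar q=1/(1+t^2)$. For $0\le q<\bar q$ and $s>0$, let $Y_{q,s}$ be the mixture of the point $t$, with weight $q$, and of $\alpha_q+\beta_qB_s$, with weight $1-q$, where

$$\alpha_q=-\frac{qt}{1-q},\qquad\beta_q=\frac{\sqrt{1-q(1+t^2)}}{1-q}.$$

This variable is standardized, and its moment generating function is

$$qe^{\lambda t}+(1-q)e^{\lambda\alpha_q}M_{B_s}(\lambda\beta_q). \tag{10}$$

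Let $S=\{(q,s):Y_{q,s}\in\mathcal C_\kappa\}$. This set contains $(0,1)$.

First, we show that $S$ is compact. Take a sequence in $S$. Pass to a subsequence along which the parameters converge in $[0,\bar q]\times[0,\infty]$ and the distributions converge in $\mathcal C_\kappa$. Suppose that $q\to\bar q$, or $s\to0$, or $s\to\infty$. Then the limit distribution is supported on $t$ and at most one other point. Indeed, $B_s\to0$ in probability as $s\to0$ or $s\to\infty$, while $q\to\bar q$ gives $\beta_q\to0$ if $t\ne0$, and $q\to1$ if $t=0$. A standardized distribution with such a support must be $\pm B_{|t|}$ with $t\neq0$, and (F1) excludes it. So the limiting parameters lie in $S$.

Choose $(q,s)\in S$ with $q$ maximal, and put $Y=Y_{q,s}$. The function $g_{Y_{q,s}}(\lambda)$ is jointly smooth in $(q,s,\lambda)$. Near any given parameters, the atoms are bounded in absolute value by some $L$, so this function is positive for $|\lambda|>2L/\kappa$. When we perturb the parameters, we therefore only need to preserve positivity on a compact set of $\lambda$.

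Second, let $\kappa>1$. The function $G(\lambda)=g_Y(\lambda)/\lambda^2$ is jointly continuous in $\lambda$ and the parameters, and $G(0)=(\kappa-1)/2>0$. Suppose that $G$ has no positive zero, and increase $s$ slightly. Then $G$ stays positive on $[0,\infty)$. By eq.(10) and (F2), it becomes strictly positive on $(-\infty,0)$. We can now increase $q$ slightly and remain in $S$, which contradicts maximality. Hence $g_Y$ has a zero $\lambda_+>0$. Decreasing $s$ instead shows that it has a zero $\lambda_-<0$. Both zeros have even order because $g_Y\ge0$.

Third, let $\kappa=1$. We have

$$\mathbb E[Y_{q,s}^3]=qt^3+(1-q)\left(\alpha_q^3+3\alpha_q\beta_q^2+\beta_q^3(s-1/s)\right).$$

For each $q$, this vanishes at exactly one value $s(q)$, which depends smoothly on $q$. The set $S$ lies on this curve. Along the curve, $g_{Y_{q,s(q)}}(\lambda)/\lambda^4$ is jointly continuous. If it were positive on $\mathbb R$ at the maximal $q$, we could increase $q$. So the nonnegative analytic function $g_Y(\lambda)/\lambda^4$ has a zero $\lambda_0$, necessarily of even order. Put $\lambda_-=\min(\lambda_0,0)$ and $\lambda_+=\max(\lambda_0,0)$.

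In both cases, $g_Y$ has the six zeros required by Definition 2. By Lemma 3, $Y$ has three distinct atoms. In particular $q>0$, and $t$ is an atom. □

### 3.2 Sub-Gaussian Random Vectors

Define

$$T_\kappa(t)=\begin{cases}1,&t\le-1/\tau,\\[4pt] 1-\dfrac{1+tc}{(t-a)(c-a)},&|t|<1/\tau,\ \text{where }a<t<c\text{ are the atoms of }Y_t,\\[10pt] \dfrac1{1+t^2},&1/\tau\le t\le\tau,\\[10pt] \dfrac{1+ab}{(t-a)(t-b)},&t>\tau,\ \text{where }a<b<t\text{ are the atoms of }Y_t.\end{cases} \tag{11}$$

By Theorem 6, any solution of eq.(6) or eq.(7) with positive masses and an atom at $t$ is $Y_t$. No further inequality has to be checked in order to evaluate eq.(11). We can now state the main result.

**Theorem 7.** *For every $\kappa\ge1$, mean $\boldsymbol\mu$, positive definite covariance $\boldsymbol\Sigma$ and weight vector $\mathbf w\ne\mathbf 0$,*

$$\max_{\mathcal Z\in\Omega_\kappa(\boldsymbol\mu,\boldsymbol\Sigma)}\mathbb P_{\mathbf z\sim\mathcal Z}[\mathbf w^{\mathrm T}\mathbf z\le0]=T_\kappa(t(\mathbf w)). \tag{12}$$

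*Suppose that $t=t(\mathbf w)>-1/\tau$. Then $\mathcal Z\in\Omega_\kappa(\boldsymbol\mu,\boldsymbol\Sigma)$ attains the maximum if and only if*

$$X=\frac{\mathbf w^{\mathrm T}(\boldsymbol\mu-\mathbf z)}{\sqrt{\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}}$$

*is distributed as $B_t$ when $t\in[1/\tau,\tau]$, and as $Y_t$ otherwise.*

*Proof.* The variable $X$ belongs to $\mathcal C_\kappa$, and the risk equals $\mathbb P[X\ge t]$.

Conversely, take any $X\in\mathcal C_\kappa$ and an independent standard Gaussian vector $\mathbf g$. Let $\mathbf u$ be the unit vector in the direction of $\boldsymbol\Sigma^{1/2}\mathbf w$, and set

$$\mathbf z=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\left(-X\mathbf u+(\mathbf I-\mathbf u\mathbf u^{\mathrm T})\mathbf g\right). \tag{13}$$

This vector has mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$, and it yields the given $X$. For $\mathbf r=\boldsymbol\Sigma^{1/2}\mathbf v$,

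$$\mathbb E[e^{\mathbf v^{\mathrm T}(\mathbf z-\boldsymbol\mu)}]=M_X(-\mathbf r^{\mathrm T}\mathbf u)\,e^{(\|\mathbf r\|^2-(\mathbf r^{\mathrm T}\mathbf u)^2)/2}\le e^{\kappa\|\mathbf r\|^2/2}.$$

The problem is therefore to maximize $\mathbb P[X\ge t]$ over $\mathcal C_\kappa$.

If $t\le-1/\tau$, then $B_\tau$ gives probability one. If $t\in[1/\tau,\tau]$, the claim follows from Cantelli's inequality and (F1). In the remaining cases it follows from Theorems 4 and 6 and eq.(3). □

By eq.(12), $T_\kappa$ is nonincreasing. For $\boldsymbol\mu\ne\mathbf 0$, the Fisher discriminant $\mathbf w=\boldsymbol\Sigma^{-1}\boldsymbol\mu$ is thus minimax among linear classifiers, with value $T_\kappa\big(\sqrt{\boldsymbol\mu^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol\mu}\big)$.

The upper bound applies to all labeled data in the family. Labeled data also attains it when $(\boldsymbol\Sigma\mathbf w)_n=0$, provided the family contains the distribution of some vector $y\left[\begin{smallmatrix}\mathbf x\\1\end{smallmatrix}\right]$. To see this, let $\mathbf u'$ be the normalized last column of $\boldsymbol\Sigma^{1/2}$, which is then orthogonal to $\mathbf u$. In eq.(13), replace the component of $\mathbf g$ along $\mathbf u'$ by an independent copy of $(y-\mu_n)/\sqrt{\Sigma_{nn}}\in\mathcal C_\kappa$. The same computation applies, and now $z_n\in\{-1,+1\}$. This covers the Fisher discriminant for balanced classes, where $(\boldsymbol\Sigma\mathbf w)_n=\mu_n=0$.

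### 3.3 Comparison with Earlier Bounds

We first record where the improvement is strict.

**Corollary 8.** *The following statements hold.*

1. *For all $t>0$, we have $T_\kappa(t)<e^{-t^2/(2\kappa)}$.*
2. *For all positive $t\notin[1/\tau,\tau]$, we have $T_\kappa(t)<1/(1+t^2)$.*
3. *If $|t|<1/\tau$ or $t>\tau$, then $T_\kappa(t)<\sup\{\mathbb P[X\ge t]:g_X\ge0\}$, where the variance of $X$ is free.*
4. *For $t>1$, $T_1(t)$ is at most the four-moment bound $2/(3+t^4)$ of [15], with equality exactly at $t=\sqrt3$.*

*Proof.* Apply Markov's inequality to $e^{tX/\kappa}$, where $X$ is the maximizer. Equality would force $X=t$ almost surely, which proves part 1. Part 2 follows from the equality case of Cantelli's inequality.

For part 3, let $Y'=\mathbb E[Y_t\mid\mathbf 1\{Y_t\ge t\}]$. It has two atoms, and the upper one is at least $t$ and has mass $T_\kappa(t)$. By strict convexity, $Y'$ has variance below one and $g_{Y'}(\lambda)/\lambda^2>0$ on $\mathbb R$. Increase the mass of the upper atom slightly, moving the lower atom to keep the mean zero. Positivity persists, as in the proof of Theorem 6.

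For part 4, let $\pi(x)=1+tx+\frac12(t^2-1)(x^2-1)$, which increases on $[t,\infty)$. Every $X\in\mathcal C_1$ satisfies

$$\mathbb E[\pi(X)^2]=1+t^2+\tfrac14(t^2-1)^2(\mathbb E[X^4]-1)\le\pi(t)=\tfrac12(3+t^4).$$

Markov's inequality gives the bound. Equality requires $\mathbb E[Y_t^4]=3$. In that case $g_{Y_t}\ge0$ vanishes to order six at the origin, so $Y_t$ is the Gauss–Hermite distribution and $t=\sqrt3$. That distribution attains the bound. □

For example, $T_1$ takes the values $\frac56,\frac12,\frac16$ at $t=0,1,\sqrt3$. These three values also follow from known moment inequalities [4, 15]. At the same points, $e^{-t^2/2}$ is approximately $1$, $0.607$ and $0.223$.

Part 1 shows that, under the hypotheses of Theorem 4 of [6], the equality asserted in Theorem 5 of [6] cannot hold. The argument there infers sub-Gaussianity from boundedness, which gives some $\kappa$ but not $\kappa=1$. The next theorem measures the gap for large $t$.

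**Theorem 9.** *For fixed $\kappa\ge1$, as $t\to\infty$,*

$$T_\kappa(t)=e^{-t^2/(2\kappa)}-(1+o(1))\,\frac{\tau^2}{1+\tau^2}\,\exp\left(-\frac{t^2}\kappa+\frac t{\kappa\tau}\right).$$

*Proof.* Call a quantity *negligible* if it is $\mathcal O(e^{-\epsilon t^2})$ for some $\epsilon>0$. Write $Y=Y_t=Y_{q,s}$ as in Theorem 6, and write eq.(10) as $M_Y(\lambda)=qe^{\lambda t}+N(\lambda)$.

Since $q=T_\kappa(t)\le e^{-t^2/(2\kappa)}$, the quantities $q$, $\alpha_q$ and $\beta_q-1$ are negligible. Fourth moments are bounded on $\mathcal C_\kappa$, and $\mathbb E[B_s^4]=s^2-1+s^{-2}$. So $s$ stays in a compact subset of $(0,\infty)$, and the atoms $a,b$ stay bounded. It follows that $g_Y-g_{B_s}$ and each of its derivatives are negligible, uniformly on bounded sets of $\lambda$. By eq.(4), $\lambda_-$ stays bounded.

First, we show that $s-1/\tau$ is negligible and that $\lambda_+\to\infty$.

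Let $\kappa=1$. From $g_Y'''(0)=0$ we get that $\mathbb E[B_s^3]=s-1/s$ is negligible, and so is $s-1$. Thus $g_Y(\lambda)/\lambda^4$ converges locally uniformly to $(\lambda^2/2-\log\cosh\lambda)/\lambda^4$, which is positive on $\mathbb R$. The zero of $g_Y(\lambda)/\lambda^4$ therefore leaves every bounded set, and $\lambda_+\to\infty$.

Let $\kappa>1$. Since $g_Y''(0)=\kappa-1$ and $g_Y'''$ is uniformly bounded near zero, $\lambda_-$ stays away from zero. By (F1),

$$g_Y(\lambda^*)\ge0=g_{B_{1/\tau}}(\lambda^*),\qquad g_Y(\lambda_-)=0\le g_{B_{1/\tau}}(\lambda_-).$$

By (F2), $\partial_sg_{B_s}(\lambda)$ has a positive lower bound on compact sets with $s>0$ and $\lambda<0$. Up to negligible errors, the first inequality then gives $s\ge1/\tau$ and the second gives $s\le1/\tau$. Hence $g_Y(\lambda)/\lambda^2$ converges locally uniformly to $g_{B_{1/\tau}}(\lambda)/\lambda^2$. On $[0,\infty)$ this limit is at least $(\kappa-1)/2$, because $M_{B_{1/\tau}}(\lambda)\le\cosh\lambda$ there. Again $\lambda_+\to\infty$.

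Second, put $\rho=N(\lambda_+)e^{-\kappa\lambda_+^2/2}$. Then $\rho\le e^{b\lambda_+-\kappa\lambda_+^2/2}\to0$. The equations $g_Y(\lambda_+)=g_Y'(\lambda_+)=0$ give

$$\kappa\lambda_+=(1-\rho)t+\rho\,N'(\lambda_+)/N(\lambda_+),$$

where $N'/N\in[a,b]$. So $\lambda_+\sim t/\kappa$. It follows that $\rho$ is negligible, and hence so is $\lambda_+-t/\kappa$.

Finally, use $g_Y(t/\kappa)\ge0$, $g_Y(\lambda_+)=0$ and $\kappa\lambda_+^2/2-\lambda_+t\ge-t^2/(2\kappa)$. They give

$$N(t/\kappa)\,e^{-t^2/\kappa}\le e^{-t^2/(2\kappa)}-q\le N(\lambda_+)\,e^{-\lambda_+t}.$$

By the estimates above, both outer terms are asymptotic to $(1+\tau^{-2})^{-1}e^{t/(\kappa\tau)-t^2/\kappa}$. □

## 4 PAC-Bayes Finite-Sample Bounds

Let $\mathbf z^{(1)},\dots,\mathbf z^{(m)}$ be independent samples from some $\mathcal Z\in\Omega_\kappa(\boldsymbol\mu,\boldsymbol\Sigma)$. Define $\widehat t(\mathbf w)$ by eq.(1), using the empirical mean and the empirical covariance normalized by $m$. If the denominator vanishes, set $\widehat t(\mathbf w)=0$. For a posterior $\mathcal Q$ on $\mathbb R^n\setminus\{\mathbf 0\}$, let

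$$\mathcal R(\mathcal Q)=\mathbb E_{\mathbf w\sim\mathcal Q}[T_\kappa(t(\mathbf w))],\qquad\widehat{\mathcal R}(\mathcal Q)=\mathbb E_{\mathbf w\sim\mathcal Q}[T_\kappa(\widehat t(\mathbf w))].$$

The Gibbs classifier predicts with a random $\mathbf w\sim\mathcal Q$. By Theorem 7, its risk is at most $\mathcal R(\mathcal Q)$ under every distribution in $\Omega_\kappa(\boldsymbol\mu,\boldsymbol\Sigma)$.

The analysis in [6] uses a different quantity, $e^{-\mathcal F(\mathcal Q)/2}$, where $\mathcal F(\mathcal Q)$ is the squared mean of the randomized score divided by its variance. That quantity bounds the risk under an additional assumption (their Definition 10), which can fail even for Gaussian data. For instance, let $\mathcal Q$ put masses $0.99$ and $0.01$ on $\mathbf w$ and $-\mathbf w$. The Gibbs risk is at least $0.01$, whereas $\mathcal F(\mathcal Q)\to0.9604/0.0396>24$ as $t(\mathbf w)\to\infty$. Working with $\mathcal R(\mathcal Q)$ requires only Definition 1.

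We prove concentration for the square root $f=\sqrt{T_\kappa}$, which is what produces the fast rate. The first step is a regularity estimate that is uniform in $\kappa$.

**Lemma 10.** *For all $t,d\in\mathbb R$ and $V>0$,*

$$\left|f\left(\frac{t+d}{\sqrt V}\right)-f(t)\right|\le1.2\,|d|+0.9\,|\log V|.$$

*Proof.* Let $t_+=\max(t,0)$. We first show that for $0<\varepsilon<1$,

$$T_\kappa(t)\ge\left(1-\frac\varepsilon{\sqrt2}\right)^2\left(1-\frac\varepsilon{2\sqrt2}\right)^2e^{-\varepsilon t_+/\kappa}\;T_\kappa(t-\varepsilon). \tag{14}$$

This is trivial for $t\le-1/\tau$. For $t\in[1/\tau,\tau]$, let $h(x)=(x+1/t)^2/(t+1/t)^2$. In the remaining cases, let $h$ be the majorant of Theorem 4 for $Y_t$.

In each case $h\ge\mathbf 1_{[t,\infty)}$, $h(t)=1$, and $\mathbb E[h(X)]\le T_\kappa(t)$ on $\mathcal C_\kappa$. Also, $h$ increases on $[t-1,t]$, by $t+1/t\ge2$ or by eq.(4). Hence $h\ge h(t-\varepsilon)\mathbf 1_{[t-\varepsilon,\infty)}$, and so

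$$T_\kappa(t)\ge h(t-\varepsilon)\,T_\kappa(t-\varepsilon).$$

It remains to bound $h(t-\varepsilon)$ from below.

* If $t\in[1/\tau,\tau]$, then $h(t-\varepsilon)\ge(1-\varepsilon/2)^2$.
* If $t$ is the middle atom, Taylor's formula gives $h(x)=(x-a)^2\phi(x)$ with $\phi(x)=\int_0^1(1-r)h''(a+r(x-a))\,dr$. By eq.(9), $\phi$ is convex. Since $\phi(t)=(t-a)^{-2}>(c-a)^{-2}=\phi(c)$, we get $\phi(t-\varepsilon)\ge\phi(t)$. As $t-a>\sqrt2$, this gives $h(t-\varepsilon)\ge(1-\varepsilon/\sqrt2)^2$.
* If $t$ is the largest atom, then $h(x)=(x-a)^2(x-b)^2\psi(x)$, where $\psi(x)$ is the divided difference $h[a,a,b,b,x]$. By the Hermite–Genocchi formula, $\psi(x)$ is the integral of $h''''(r_0x+(r_1+r_2)a+(r_3+r_4)b)$ over the simplex $r_i\ge0$, $\sum_ir_i=1$. Eqs.(9) and (4) give $\psi(t-\varepsilon)\ge e^{-\varepsilon\lambda_+}\psi(t)\ge e^{-\varepsilon t/\kappa}\psi(t)$. We conclude by using $t-b>\sqrt2$ and $t-a>2\sqrt2$.

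This proves eq.(14). Since $T_\kappa$ is positive and nonincreasing, $\log T_\kappa$ is locally Lipschitz. Letting $\varepsilon\to0$ gives, almost everywhere,

$$|f'(t)|\le\tfrac12f(t)\left(3/\sqrt2+t_+/\kappa\right).$$

For $t>0$, we have $f(t)\le\min\{(1+t^2)^{-1/2},e^{-t^2/(4\kappa)}\}$. Therefore

$$|f'(t)|\le\tfrac12\sqrt{11/2}<1.2,\qquad|tf'(t)|\le\tfrac12\left(3/\sqrt2+4/e\right)<1.8.$$

These bounds also hold on $[-1,0]$, where $f\le1$, and on $(-\infty,-1)$, where $f$ is constant. Integrate the first bound from $t$ to $t+d$, and the second along the dilation from $t+d$ to $(t+d)/\sqrt V$. □

Next, we treat a single weight vector. Let $K=7\kappa^2-4\kappa$, and note that $K\ge3\kappa$.

**Lemma 11.** *Fix $\mathbf w\neq\mathbf 0$ and let $\Delta(\mathbf w)=|f(\widehat t(\mathbf w))-f(t(\mathbf w))|$. For all $r>0$,*

$$\mathbb P[\Delta(\mathbf w)>r]\le4e^{-mr^2/(16K)}.$$

*Proof.* Since $\Delta\le1$, we may assume that $\varepsilon=r/2<1/2$. The variables $X_i=\mathbf w^{\mathrm T}(\mathbf z^{(i)}-\boldsymbol\mu)/\sqrt{\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}$ are independent and lie in $\mathcal C_\kappa$. Put

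$$d=\frac1m\sum_iX_i,\qquad U=\frac1m\sum_iX_i^2,\qquad V=U-d^2.$$

If $V>0$, then $\widehat t(\mathbf w)=(t(\mathbf w)+d)/\sqrt V$.

Appendix B shows that $\mathbb E[e^{\theta(X_i^2-1)}]\le e^{K\theta^2}$ for $\theta\le1/(4\kappa)$. Chernoff's method, with $\theta=\pm\varepsilon/(2K)$ for $U$, gives

$$\mathbb P[|U-1|>\varepsilon]\le2e^{-m\varepsilon^2/(4K)},\qquad\mathbb P[|d|>\varepsilon/\sqrt6]\le2e^{-m\varepsilon^2/(12\kappa)}\le2e^{-m\varepsilon^2/(4K)}.$$

Outside these two events, $1-\frac{13}{12}\varepsilon\le V\le1+\varepsilon$. Convexity of $-\log(1-\frac{13}{12}\varepsilon)$ on $[0,\frac12]$ then gives $|\log V|\le2\varepsilon\log\frac{24}{11}<1.6\,\varepsilon$. By Lemma 10,

$$\Delta(\mathbf w)\le(1.2/\sqrt6+1.44)\,\varepsilon<r.\qquad\square$$

Finally, we pass to all posteriors by the usual change of measure [5, 13].

**Theorem 12.** *Let $m\ge1$ and $\delta\in(0,1)$, and let $\mathcal P$ be a prior on $\mathbb R^n\setminus\{\mathbf 0\}$ that does not depend on the samples. Put*

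$$\eta(\mathcal Q)=\frac{20K}m\left(\mathcal{KL}(\mathcal Q\|\mathcal P)+\log\frac{16}\delta\right).$$

*With probability at least $1-\delta$, every $\mathcal Q$ with finite divergence satisfies*

$$\left|\sqrt{\mathcal R(\mathcal Q)}-\sqrt{\widehat{\mathcal R}(\mathcal Q)}\right|\le\sqrt{\eta(\mathcal Q)}, \tag{15}$$

*and consequently*

$$\left|\mathcal R(\mathcal Q)-\widehat{\mathcal R}(\mathcal Q)\right|\le2\sqrt{\widehat{\mathcal R}(\mathcal Q)\,\eta(\mathcal Q)}+\eta(\mathcal Q). \tag{16}$$

*Proof.* By Lemma 11, $m\Delta(\mathbf w)^2/(16K)$ is stochastically dominated by $\log4$ plus a standard exponential variable. Hence, for each $\mathbf w$,

$$\mathbb E[e^{m\Delta(\mathbf w)^2/(20K)}]\le5\cdot4^{4/5}<16.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{\mathbf w\sim\mathcal P}[e^{m\Delta(\mathbf w)^2/(20K)}]\le16/\delta.$$

Every bounded measurable $\varphi$ satisfies $\mathbb E_{\mathcal Q}[\varphi]\le\mathcal{KL}(\mathcal Q\|\mathcal P)+\log\mathbb E_{\mathcal P}[e^\varphi]$. On the event above, this gives $\mathbb E_{\mathcal Q}[\Delta^2]\le\eta(\mathcal Q)$ for all $\mathcal Q$. The triangle inequality in $L^2(\mathcal Q)$ yields eq.(15). Multiplying by $\sqrt{\mathcal R}+\sqrt{\widehat{\mathcal R}}\le2\sqrt{\widehat{\mathcal R}}+\sqrt\eta$ yields eq.(16). □

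In the setting of [6], we have $\kappa=1$ and $20K=60$. Their Theorem 14 has an error of order $\sqrt{1/m}$ however small the estimate is. In eq.(16), the error is at most $3\eta$ as soon as $\widehat{\mathcal R}\le\eta$. Bounds of this shape are known for sample averages of bounded losses [13]. Here the estimate is a nonlinear function of the empirical moments of unbounded data.

## 5 Concluding Remarks

Theorem 7 settles the sub-Gaussian minimax problem of [6] for a fixed weight vector, and several related questions remain. For a general posterior, $\mathcal R(\mathcal Q)$ is only an upper bound on the worst-case Gibbs risk, because different weight vectors may have different worst distributions. When the last coordinate is restricted to $\pm1$, we proved attainment only for scores that are uncorrelated with the label. It would also be useful to treat sub-gamma envelopes, for which the zero count of Lemma 3 needs a replacement.

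## A Proof of Facts (F1) and (F2)

The Kearns–Saul inequality [2, 8] states that for $p\in(0,1)\setminus\{\frac12\}$ and all $\lambda\in\mathbb R$,

$$(1-p)e^{-\lambda p}+pe^{\lambda(1-p)}\le\exp\left(\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}\right).$$

Take $p=1/(1+s^2)$ and multiply $\lambda$ by $s+1/s$. This gives

$$M_{B_s}(\lambda)\le e^{k(s)\lambda^2/2},\qquad k(s)=\frac{s^2-s^{-2}}{4\log s}=\frac{\sinh(2\log s)}{2\log s}.$$

For $s=1$, the same bound holds with $k(1)=1$. For $s\ne1$, equality holds at $\lambda=4\log s/(s+1/s)$, where both sides have logarithm $2\frac{s^2-1}{s^2+1}\log s$. Hence $B_s\in\mathcal C_\kappa$ if and only if $k(s)\le\kappa$.

We have $k(s)=k(1/s)$, and $k$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. So eq.(2) defines $\tau$ uniquely, and the first part of (F1) follows. For $s=1/\tau<1$, the point of equality is negative, which gives the second part.

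For (F2), let $\varphi(x)=e^{\lambda x}$. Differentiating $\mathbb E[\varphi(B_s)]=(\varphi(s)+s^2\varphi(-1/s))/(1+s^2)$ gives

$$\partial_sM_{B_s}(\lambda)=\frac2{1+s^2}\left(\frac{\varphi'(s)+\varphi'(-1/s)}2-\frac1{s+1/s}\int_{-1/s}^s\varphi'(x)\,dx\right).$$

The bracket is the error of the trapezoidal rule for the average of $\varphi'$. It is positive for $\lambda>0$, where $\varphi'$ is strictly convex, and negative for $\lambda<0$, where $\varphi'$ is strictly concave.

## B An Exponential Moment Bound for the Square

Let $X\in\mathcal C_\kappa$, let $\gamma$ be an independent standard Gaussian variable, and put $\theta_0=1/(4\kappa)$. Then

$$\mathbb E[e^{\theta_0X^2}]=\mathbb E[e^{\gamma X/\sqrt{2\kappa}}]\le\mathbb E[e^{\gamma^2/4}]=\sqrt2.$$

The function $(e^x-1-x)/x^2$ increases on $\mathbb R$. For every $\theta\le\theta_0$, it follows that

$$\mathbb E[e^{\theta X^2}]-1-\theta\le\frac{\theta^2}{\theta_0^2}\left(\sqrt2-1-\theta_0\right)=\left(16(\sqrt2-1)\kappa^2-4\kappa\right)\theta^2\le K\theta^2.$$

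Using $1+x\le e^x$, we conclude that $\mathbb E[e^{\theta(X^2-1)}]\le e^{K\theta^2}$.
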